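# Second order tails of sums and subordinated distributions under $k$-wise independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent summands with a second order subexponential distribution $F$ of mean $\mu$, Lin proved that $P(S_n>x)-n\overline F(x)\sim n(n-1)\mu F(x,x+1]$. The constant counts pairs of summands, so we ask whether pairwise, or $k$-wise, independence is enough. It is not: for every such $F$ and every $n\ge3$, the formula fails for a generic $(n-1)$-wise independent vector.

Assuming also $\overline F^2(x)=o(F(x,x+1])$, we find the second order expansion of the smallest tail probability over all $k$-wise independent vectors, $k\ge2$. We give a necessary and sufficient condition for the corresponding expansion of the largest. The condition always holds for finite mean Pareto laws and for lognormal laws. For the Weibull law with parameter $\beta\in(0,1)$ it holds exactly when $k>n^\beta$. The expansions extend to a bounded random number of summands and, under a regularity condition on $F$, to a light-tailed one.

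## 1. Introduction

Let $F$ be a distribution on $[0,\infty)$ with unbounded support, tail $\overline F$ and mean $\mu$, and put $h(x)=F(x,x+1]$. Let $X_1,X_2,\dots$ have distribution $F$, and write $S_n=X_1+\dots+X_n$, $S_0=0$. Let $N$ be independent of the $X_i$, with $P(N=n)=p_n$ for $n\ge0$. When the $X_i$ are independent, $S_N$ has the subordinated distribution $G=\sum_n p_nF^{n*}$.

The first order behaviour of $\overline G$ for subexponential $F$ goes back to Chistyakov [3]. Omey and Willekens [11] found the second term when $F$ has a subexponential density, and Lin [8] removed the need for a density. His class $\mathscr S_2$ consists of the $F$ with $\mu<\infty$ that are locally subexponential, in the sense of [1], for intervals of every length and satisfy
$$\overline{F^{2*}}(x)-2\overline F(x)\sim2\mu h(x).$$
Unspecified limits are taken as $x\to\infty$.

**Theorem 1.1** (Lin [8, Proposition 2.1 and Theorem 2.1]). *If $F\in\mathscr S_2$, then for $n\ge2$*
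$$\overline{F^{n*}}(x)-n\overline F(x)\sim n(n-1)\mu h(x).\tag{1.1}$$
*If also $Ez^N$ is analytic at $z=1$, then $\overline G(x)=EN\,\overline F(x)+\{\mu EN(N-1)+o(1)\}h(x)$.*

Watanabe [14] extended this theory to infinitely divisible laws.

The right side of (1.1) is a sum over ordered pairs: one summand is close to $x$ and another contributes its mean. The extra condition $\overline F^2=o(h)$ in Lin's converse theorems also concerns only two summands. This suggests that (1.1) might need only pairwise independence.

At first order, pairwise independence is indeed enough for long and dominatedly varying tails (Geluk and Tang [5]); see [4, 10] for other tails and other dependence conditions. Second order expansions for dependent regularly varying summands have been obtained under smoothness assumptions on the joint law; see Kortschak [7]. Extremal tail probabilities have been studied when only the marginals are fixed [9, 12, 13], and for $k$-wise independent bits [2]. We know of no earlier second order result that assumes only $k$-wise independence.

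In this paper we determine what replaces (1.1) under that assumption. When one summand equals $x-t$, the others must add up to more than $t$. Given the large summand, the others are only $(k-1)$-wise independent, and their joint law may change with $t$. We show that this law can be chosen almost freely for each $t$. The mean $(n-1)\mu$ is therefore replaced by the integral of an extremal tail. For $k=n$ our formulas reduce to (1.1).

Section 2 contains the results and examples, and Section 3 the proofs.

## 2. Main results

**Definition 2.1.** For $1\le k\le n\le\infty$, with $k$ finite, let $\mathcal P_{n,k}$ be the set of laws on $[0,\infty)^n$ under which any $k$ of the coordinates $X_i$ are independent with distribution $F$. For finite $n$, put
$$U_{n,k}(x)=\sup_{P\in\mathcal P_{n,k}}P(S_n>x),\qquad L_{n,k}(x)=\inf_{P\in\mathcal P_{n,k}}P(S_n>x),$$
$$u_{n,k}=\int_0^\infty U_{n,k}(t)\,dt,\qquad l_{n,k}=\int_0^\infty L_{n,k}(t)\,dt.$$

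Since $U_{n,k}(t)\le n\overline F(t/n)$, both integrals are finite when $\mu<\infty$. Let $\xi_1,\xi_2,\dots$ be independent with distribution $F$, and define
$$Z_{n,k}=\xi_1+\dots+\xi_k+(n-k)\min(\xi_1,\dots,\xi_k).$$
Most of our results assume, as Lin's converse theorems do, that the squared tail is negligible:
$$F\in\mathscr S_2\quad\text{and}\quad\overline F^2(x)=o(h(x)).\tag{2.1}$$

**Theorem 2.1.** *Assume (2.1) and let $2\le k\le n<\infty$.*

*(1) We have*
$$L_{n,k}(x)=n\overline F(x)+\{n\,l_{n-1,k-1}+o(1)\}h(x).\tag{2.2}$$

*(2) The relation*
$$U_{n,k}(x)=n\overline F(x)+\{n\,u_{n-1,k-1}+o(1)\}h(x)\tag{2.3}$$
*holds if and only if*
$$P(Z_{n,k}>x)-k\overline F(x)\sim k\,E(Z_{n-1,k-1})\,h(x).\tag{2.4}$$

**Remark 2.1.** Condition (2.4) involves only $k$ independent variables, and for $k=n$ it is (1.1). Relation (2.3) can also be written as $U_{n,k}(x)=n\overline F(x-u_{n-1,k-1})+o(h(x))$.

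The optimal laws in Theorem 2.1 may depend on $x$. However, a single law can realize both constants and every value between them. We give $\mathcal P_{n,k}$ the weak topology, in which it is compact and metrizable.

**Theorem 2.2.** *Let $F\in\mathscr S_2$ and $2\le k<n<\infty$. Then*
$$l_{n-1,k-1}<(n-1)\mu<u_{n-1,k-1}.$$
*For all $P$ in a dense $G_\delta$ subset of $\mathcal P_{n,k}$, every point of $[n\,l_{n-1,k-1},\,n\,u_{n-1,k-1}]$ is a limit point of*
$$\frac{P(S_n>x)-n\overline F(x)}{h(x)}.\tag{2.5}$$

Under (2.1) and (2.4), Theorem 2.1 shows that there are no other limit points. Lin's constant nevertheless survives integration in $x$.

**Proposition 2.1.** *Let $2\le k\le n<\infty$, and assume (2.1) and (2.4). Then, uniformly in $P\in\mathcal P_{n,k}$,*
$$E_P(S_n-x)^+-nE(\xi_1-x)^+\sim n(n-1)\mu\overline F(x).$$
*In particular, if (2.5) converges, its limit is $n(n-1)\mu$.*

We turn to subordinated distributions. Fix $k\ge2$. For $P\in\mathcal P_{\infty,k}$, put $\overline G_P(x)=\sum_mp_mP(S_m>x)$. For $Q\in\mathcal P_{\infty,k-1}$, put
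$$w_i(Q,t)=\sum_{m\ge i}p_mQ(S_{m-1}>t).$$
Let $w_i^+(t)$ and $w_i^-(t)$ be the supremum and infimum of this over $Q$, and set
$$c^\pm=\sum_{i\ge1}\int_0^\infty w_i^\pm(t)\,dt.\tag{2.6}$$
For unbounded $N$ we use the following condition: for some $0<\gamma<\gamma'<1$,
$$\overline F^2(x^\gamma)=o(h(x)),\qquad\sup_{0\le y\le x^{\gamma'}}h(x-y)=O(h(x)).\tag{2.7}$$

**Theorem 2.3.** *Let $k\ge2$, and assume one of the following.*

*(a) Condition (2.1) holds, and $N\le n$ for some $n\ge k$ for which (2.4) holds.*

*(b) $F\in\mathscr S_2$ satisfies (2.7), and $Ez^N$ is analytic at $z=1$.*

*Then*
$$\sup_{P\in\mathcal P_{\infty,k}}\overline G_P(x)=EN\,\overline F(x)+\{c^++o(1)\}h(x),$$
*and the infimum has the same expansion with $c^-$ in place of $c^+$. If $P(N>k)>0$, then $c^-<\mu EN(N-1)<c^+$. Otherwise these three numbers are equal.*

One of our constructions also settles the first order question, with no regularity assumption on $F$.

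**Proposition 2.2.** *Let $2\le k\le n<\infty$ and $D(x)=P(\max_{i\le k}\xi_i\le x<Z_{n,k})$. For every $F$ and $x\ge0$,*
$$12^{-n}D(x)-n^2\overline F^2(x)\le U_{n,k}(x)-n\overline F(x)\le\binom nkD(x).$$
*Hence $U_{n,k}(x)\sim n\overline F(x)$ if and only if $P(Z_{n,k}>x)\sim k\overline F(x)$.*

The next result makes the hypotheses easy to check.

**Proposition 2.3.** *Let $2\le k\le n<\infty$.*

*(1) If $F\in\mathscr S_2$ satisfies (2.7), then (2.1) and (2.4) hold.*

*(2) Let $\overline F(x)=e^{-x^\beta}$, $0<\beta<1$. If $k>n^\beta$, then (2.1) and (2.4) hold. If $k\le n^\beta$, then $\liminf U_{n,k}(x)/\overline F(x)>n$, so that (2.3) and (2.4) fail.*

Lin showed that Pareto laws of index $\alpha>1$, lognormal laws and the above Weibull laws belong to $\mathscr S_2$. The Pareto laws satisfy (2.7) with $\gamma>(\alpha+1)/(2\alpha)$, as does his example without a density. The lognormal laws satisfy it with $\gamma^2>1/2$. For the Weibull law with $\beta=1/2$, pairwise independence gives (2.3) for three summands, but does not even give the first order term for four.

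**Remark 2.2.** Condition (2.7) cannot simply be dropped from Theorem 2.3(b). If $EN^2<\infty$ and $n\ge k$, Bonferroni's inequality gives
$$\sup_P\overline G_P\ge EN\,\overline F-EN^2\,\overline F^2+p_n(U_{n,k}-n\overline F).$$
So for Weibull $F$ and unbounded $N$, the first order approximation to the supremum fails for every $k$.

Finally, we describe the constants for many summands. The change is of leading order under pairwise independence. When the variance is finite, it is of smaller order for $k\ge3$.

**Proposition 2.4.** *Let $\mu<\infty$.*

*(1) As $m\to\infty$,*
$$\frac{u_{m,1}}m\to\mu-\int_0^\infty\overline F(t)\log\overline F(t)\,dt\in(\mu,\infty],\qquad\frac{l_{m,1}}m\to\mu+\int_0^\infty F(t)\log F(t)\,dt<\mu.$$

*(2) If $F$ has finite variance $\sigma^2$ and $2\le j\le m$, then $u_{m,j}-m\mu$ and $m\mu-l_{m,j}$ are at most $\frac\pi2\sigma\sqrt m$.*

**Example 2.1.** Let $\overline F(x)=(1+x)^{-2}$, so that $\mu=1$. The bounds of Makarov [9] and Rüschendorf [13] give
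$$U_{2,1}(t)=\min\{1,2\overline F(t/2)\},\qquad L_{2,1}(t)=\overline F(t).$$
Since the quantile function is convex, they are attained by countermonotone couplings above the level $1-U_{2,1}(t)$ and below the level $F(t)$, respectively. Thus $l_{2,1}=1$ and $u_{2,1}=4\sqrt2-2$.

For three independent summands, (2.5) tends to $6$. For a generic pairwise independent triple, its set of limit points is $[3,\,12\sqrt2-6]$. For large $n$, the upper constant under pairwise independence is asymptotically three times Lin's.

## 3. Proofs

Write $M_n=\max_{i\le n}X_i$, and let $F^{\otimes n}$ denote the product measure. For $y\in[0,\infty)^n$, let $y_{-i}$ be $y$ with its $i$th coordinate deleted. Put $\phi(v)=\inf\{t\ge0:\overline F(t)\le v\}$. For $0<v<1$, we have $\phi(v)>t$ if and only if $v<\overline F(t)$.

If $F\in\mathscr S_2$, then $F(x-b,x-a]\sim(b-a)h(x)$ for fixed $a<b$, by local long-tailedness and [8, Lemma 3.1]. Approximation by step functions gives
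$$\int_{(x-b,x-a]}w(x-y)F(dy)=\Big\{\int_a^bw(t)\,dt+o(1)\Big\}h(x)\tag{3.1}$$
for bounded monotone $w$. Also $\overline F(x-A)\sim\overline F(x)\sim\int_x^\infty h(t)\,dt$ for fixed $A$.

For $A\ge0$, define
$$D_{n,k}(x,A)=P\Big(Z_{n,k}>x,\ \max_{i\le k}\xi_i\le x-A\Big).$$
We say that $(C_{n,k})$ holds if $\lim_{A\to\infty}\limsup_{x\to\infty}D_{n,k}(x,A)/h(x)=0$.

**Lemma 3.1.** *Let $P\in\mathcal P_{n,k}$, $k\ge2$, $1\le m\le n$ and $A\ge0$. Then*
$$P(S_m>x)=m\overline F(x)+\sum_{i\le m}P(x-A<X_i\le x<S_m)+P(S_m>x,M_m\le x-A)-\rho,\tag{3.2}$$
*where $0\le\rho\le\binom m2\overline F^2(x-A)$. With $j=\min(m,k)$,*
$$P(S_m>x,M_m\le x-A)\le\binom mjD_{m,j}(x,A).\tag{3.3}$$

**Proof.** For (3.2), apply Bonferroni's inequalities to the events $\{X_i>x-A,\ S_m>x\}$. For (3.3), note that $S_m$ is at most the sum of its $j$ largest terms plus $m-j$ times the smallest of those. Then take a union bound over their indices. ∎

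**Lemma 3.2.** *Under (2.1), condition (2.4) is equivalent to $(C_{n,k})$. In particular, $(C_{m,m})$ holds for every $m\ge1$.*

**Proof.** Suppose $\xi_i$ is the only one of $\xi_1,\dots,\xi_k$ that exceeds $x-A$. Then $Z_{n,k}-\xi_i$ is the variable $Z_{n-1,k-1}$ formed from the others. The probability that two of them exceed $x-A$ is $o(h(x))$. So (3.1) gives, for fixed $A$,
$$\frac{P(Z_{n,k}>x)-k\overline F(x)}{h(x)}=k\int_0^AP(Z_{n-1,k-1}>t)\,dt+\frac{D_{n,k}(x,A)}{h(x)}+o(1).$$
Letting $A\to\infty$ proves the equivalence. The last assertion follows from (1.1) and $D_{1,1}=0$. ∎

In Lemmas 3.3 and 3.5, we fix $2\le k\le n<\infty$ and non-negative weights $p_m$ with sum at most one, vanishing for $m>n$. We define $c^\pm$ by (2.6) and put
$$r(P,x)=\frac1{h(x)}\sum_mp_m\{P(S_m>x)-m\overline F(x)\}.$$
A law in finitely many dimensions can be extended by adjoining independent coordinates. Hence the extrema defining $w_i^\pm$ may be taken over $\mathcal P_{n-1,k-1}$. If $p_n=1$, then $c^+=n\,u_{n-1,k-1}$, $c^-=n\,l_{n-1,k-1}$, and $r(P,x)$ is (2.5).

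**Lemma 3.3.** *Under (2.1), $\liminf_x\inf_Pr(P,x)\ge c^-$, where $P$ ranges over $\mathcal P_{n,k}$. If also $(C_{n,k})$ holds, then $\limsup_x\sup_Pr(P,x)\le c^+$.*

**Proof.** Let $Q_{i,y}$ be the conditional law of the other coordinates given $X_i=y$. Since $X_i$ is independent of any $k-1$ of them, $Q_{i,y}\in\mathcal P_{n-1,k-1}$ for $F$-almost every $y$. By (3.2), uniformly in $P$,
$$h(x)r(P,x)=\sum_{i\le n}\int_{(x-A,x]}w_i(Q_{i,y},x-y)F(dy)+\sum_mp_mP(S_m>x,M_m\le x-A)+o(h(x)).$$
Bound $w_i$ between the monotone functions $w_i^-$ and $w_i^+$, apply (3.1), and let $A\to\infty$.

For the lower bound, discard the second sum. For the upper bound, apply (3.3) to it. Use $(C_{m,m})$ when $m\le k$, and $D_{m,k}\le D_{n,k}$ when $m>k$. ∎

Call a law *simple* if it has the form $(1+g)F^{\otimes m}$, where $g$ is bounded, vanishes outside a bounded set, and satisfies $\inf g>-1$.

**Lemma 3.4.** *For $1\le j\le m<\infty$, the simple laws in $\mathcal P_{m,j}$ are dense in $\mathcal P_{m,j}$.*

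**Proof.** We start with the standard checkerboard approximation. Divide $[0,\infty)$ into the cell $(B,\infty)$ and finitely many cells of length at most $\delta$. Draw a vector from $Q\in\mathcal P_{m,j}$, and resample each coordinate independently from $F$ conditioned on its cell.

The resulting law lies in $\mathcal P_{m,j}$ and tends to $Q$ as $\delta\to0$ and $B\to\infty$. It has the form $(1+g')F^{\otimes m}$, where $g'\ge-1$ is constant on products of cells.

Let $\chi$ equal $1$ on $[0,B]$, $\overline F(B)/F(B,B']$ on $(B,B']$, and $0$ beyond $B'$. It has conditional mean one on each cell. For $0<\theta<1$, put
$$g(y)=\theta g'(y)\prod_i\chi(y_i).$$
Then $gF^{\otimes m}$, like $g'F^{\otimes m}$, has vanishing $j$-dimensional marginals. For large $B'$ we have $\inf g>-1$. Finally, $g\to g'$ in $L^1(F^{\otimes m})$ as $B'\to\infty$ and then $\theta\to1$. ∎

The next lemma prescribes the law of the small summands separately for each position of the large one.

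**Lemma 3.5.** *Let $F\in\mathscr S_2$, let $P\in\mathcal P_{n,k}$ be simple, and let $c\in[c^-,c^+]$ and $\varepsilon>0$. There are positive constants $\kappa,B$ and, for all large $x$, laws $P_x=f_xF^{\otimes n}\in\mathcal P_{n,k}$ such that:*

*(i) $P_x\to P$ in total variation;*

*(ii) $\kappa\le f_x\le1/\kappa$, and $f_x=1$ wherever two coordinates exceed $B$;*

*(iii) $r(P_x,x)$ has a limit within $\varepsilon$ of $c$.*

**Proof.** By taking mixtures, it suffices to treat $c=c^+$ and $c=c^-$. Fix $\delta>0$ and a positive multiple $A$ of $\delta$. For $1\le a\le A/\delta$, put $I_a=[(a-1)\delta,a\delta)$.

By Lemma 3.4 and the portmanteau theorem, we can choose simple laws $Q_{i,a}=(1+g_{i,a})F^{\otimes(n-1)}\in\mathcal P_{n-1,k-1}$ such that, for all $t\in I_a$,
$$\begin{aligned}w_i(Q_{i,a},t)&\ge w_i^+(a\delta)-\delta/A&&\text{if }c=c^+,\\ w_i(Q_{i,a},t)&\le w_i^-((a-2)\delta)+\delta/A&&\text{if }c=c^-.\end{aligned}\tag{3.4}$$
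In the first case we use the open sets $\{S_{m-1}>a\delta\}$. In the second we use the closed sets $\{S_{m-1}\ge(a-1)\delta\}$.

Let $f$ be the density of $P$. Choose $B$ with $F(B)>0$ so that $f-1$ and all the $g_{i,a}$ vanish whenever one of their arguments exceeds $B$. For $x>A+nB$, put $W_a=x-I_a$ and
$$f_x(y)=f(y)+\sum_{i,a}\Big\{1_{W_a}(y_i)-\frac{F(W_a)}{F(B)}1_{[0,B]}(y_i)\Big\}g_{i,a}(y_{-i}).$$

Each added term has zero marginal on any set $J$ of $k$ coordinates. If $i\notin J$, this holds because the expression in braces has mean zero. If $i\in J$, it holds because $g_{i,a}F^{\otimes(n-1)}$ has vanishing $(k-1)$-dimensional marginals.

On $[0,B]^n$, we have $f_x=f+o(1)$ uniformly. If only $y_i$ exceeds $B$, then $f_x(y)$ is either $1$ or $1+g_{i,a}(y_{-i})$ for a single $a$. If two coordinates exceed $B$, then $f_x(y)=1$. Hence $P_x\in\mathcal P_{n,k}$ for large $x$, and (i) and (ii) hold.

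The parts of $f_x-1$ supported on $[0,B]^n$ do not affect the probability of $\{S_m>x\}$. Neither do the terms with $i>m$. Thus
$$P_x(S_m>x)-\overline{F^{m*}}(x)=\sum_{i\le m}\sum_a\int_{W_a}\big\{Q_{i,a}(S_{m-1}>x-y)-\overline{F^{(m-1)*}}(x-y)\big\}F(dy).$$
Put $w_i^0(t)=w_i(F^{\otimes(n-1)},t)$, so that $\sum_i\int_0^\infty w_i^0=\mu\sum_mm(m-1)p_m$. By (1.1) and (3.1),
$$r(P_x,x)\to\sum_{i\le n}\Big\{\sum_a\int_{I_a}w_i(Q_{i,a},t)\,dt+\int_A^\infty w_i^0(t)\,dt\Big\}.$$
This limit lies in $[c^-,c^+]$. By (3.4) and monotonicity, its distance from $c$ is at most $3n\delta+\sum_i\int_A^\infty w_i^+$. This can be made less than $\varepsilon$. ∎

Our second construction makes the $n-k$ remaining summands at least as large as the smallest of the first $k$. We restore the marginals with the decomposition of Hoeffding [6].

**Lemma 3.6.** *Let $2\le k\le n<\infty$, $b\in\mathbb R$ and $K=12^n$. There are a finite measure $\nu$ and a function $\psi$ on $[0,\infty)^n$ such that:*

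*(i) $\nu$ and $\psi F^{\otimes n}$ have the same $k$-dimensional marginals;*

*(ii) $|\psi|\le K$ everywhere, and $|\psi|\le K\overline F(b)$ wherever at most one coordinate exceeds $b$;*

*(iii) for all $x\ge0$,*
$$\nu(M_n\le x<S_n)\ge P(Z_{n,k}>x,\ b<\xi_i\le x\text{ for }i\le k)-2^k\overline F^2(x).$$

**Proof.** Let $V_1,\dots,V_k$ be independent and uniform on $(0,1)$, with maximum $W$. Given these, let $V_{k+1},\dots,V_n$ be independent and uniform on $[W/2,W]$.

We claim that any $k$ of the $V_i$ have joint density at most $4^k$. Suppose the chosen set contains $s\ge1$ indices above $k$, and let $v$ be the value at one of them. Exactly $s$ of the first $k$ variables must be integrated out. The integrand vanishes unless $v\le W\le2v$. It is therefore at most $(2/v)^s$, and is supported on $[0,2v]^s$. The integral is at most $4^s$, which proves the claim.

Let $\nu$ be the law of $(\phi(V_1),\dots,\phi(V_n))$ restricted to the event $\{W<\overline F(b)\}$. It is concentrated on $(b,\infty)^n$. For $|J|\le k$, its marginal on $J$ has a density $\nu_J$ with respect to $F^{\otimes|J|}$. We may choose these densities so that
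$$\nu_J\le4^k\prod_{j\in J}1_{\{y_j>b\}}\quad(|J|=k),\qquad\nu_J\le4^k\overline F(b)\quad(|J|<k).$$
Set
$$\psi=\sum_{|I|\le k}\ \sum_{J\subseteq I}(-1)^{|I|-|J|}\nu_J.$$
There are at most $3^n$ terms and $k\ge2$, so (ii) holds.

The inner sum for $I$ integrates to zero in each variable $y_i$ with $i\in I$. Hence the marginal on a $k$-set $I_0$ has as its density the sum of the inner sums over $I\subseteq I_0$. By Möbius inversion this is $\nu_{I_0}$, which proves (i).

Finally, take $\xi_i=\phi(V_i)$ for $i\le k$. Then $\sum_{i\le n}\phi(V_i)\ge Z_{n,k}$. If $\phi(V_j)>x$ for some $j>k$, then $W<2\overline F(x)$, an event of probability at most $2^k\overline F^2(x)$. This gives (iii). ∎

**Proof of Proposition 2.2.** The upper bound follows from Lemma 3.1 with $A=0$. For the lower bound, take $b=-1$ in Lemma 3.6 and put
$$P=F^{\otimes n}+K^{-1}(\nu-\psi F^{\otimes n}).$$
Then $P\in\mathcal P_{n,k}$ and $P\ge\nu/K$. Apply (3.2) with $A=0$ and Lemma 3.6(iii). The last assertion follows from $P(Z_{n,k}>x)=k\overline F(x)+D(x)+O(\overline F^2(x))$. ∎

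**Proof of Theorem 2.1.** Take $p_n=1$. Lemmas 3.2, 3.3 and 3.5, the last with $P=F^{\otimes n}$, prove (1) and the sufficiency of (2.4).

Suppose that (2.4) fails. By Lemma 3.2 and monotonicity in $A$, there is $\eta>0$ with
$$\limsup_xD_{n,k}(x,A)/h(x)\ge\eta\quad\text{for every }A.$$
Take $P_x,\kappa,B$ from Lemma 3.5, with $P=F^{\otimes n}$, $c=c^+$ and $\varepsilon=\eta/(4K)$. For $b\ge B$ with $\overline F(b)\le\kappa$, put
$$P'_x=P_x+K^{-1}(\nu-\psi F^{\otimes n}).$$
Part (ii) of Lemmas 3.5 and 3.6 gives $f_x\ge\psi/K$ everywhere. Hence $P'_x\in\mathcal P_{n,k}$.

Let $\Gamma_x=\{M_n\le x<S_n\}$. By (3.2) with $A=0$,
$$r(P'_x,x)=r(P_x,x)+\frac1{Kh(x)}\Big\{\nu(\Gamma_x)-\int_{\Gamma_x}\psi\,dF^{\otimes n}\Big\}+o(1).\tag{3.5}$$

If $Z_{n,k}>x$ and $\min_{i\le k}\xi_i\le b$, then $\xi_1+\dots+\xi_k>x-nb$. Lemma 3.6(iii) therefore gives, for $A>nb$,
$$\nu(\Gamma_x)\ge D_{n,k}(x,A)-D_{k,k}(x-nb,A-nb)-o(h(x)).$$
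Letting $A\to\infty$ and using $(C_{k,k})$, we obtain
$$\limsup_x\nu(\Gamma_x)/h(x)\ge\eta\quad\text{for every such }b.\tag{3.6}$$

On the other hand, Lemma 3.6(ii) gives, for any $A>0$,
$$\frac1K\int_{\Gamma_x}|\psi|\,dF^{\otimes n}\le\overline F(b)F^{\otimes n}(\Gamma_x)+D_{n,n}(x,A)+n^2F(x-A,x]\,\overline F(b).$$
The last two terms bound the probability of the part of $\Gamma_x$ where two coordinates exceed $b$.

Here $F^{\otimes n}(\Gamma_x)=O(h(x))$, and $(C_{n,n})$ holds. By choosing first $A$ and then $b$ large, we make the right side at most $\eta h(x)/(2K)$ for all large $x$. Now (3.5) and (3.6) give
$$\limsup_xr(P'_x,x)\ge c^++\eta/(4K).$$
Thus (2.3) fails. ∎

**Lemma 3.7.** *Let $k\ge2$, $\mu<\infty$ and $EN^2<\infty$. If $P(N>k)>0$, then $c^-<\mu EN(N-1)<c^+$. Otherwise these numbers are equal.*

**Proof.** For every $Q\in\mathcal P_{\infty,k-1}$,
$$\sum_i\int_0^\infty w_i(Q,t)\,dt=\mu EN(N-1).$$
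If $N\le k$, then $w_i(Q,t)$ does not depend on $Q$, and equality follows.

Conversely, suppose that $c^+$ or $c^-$ equals $\mu EN(N-1)$. Then any two of the functions $w_1(Q,\cdot)$ agree almost everywhere, so $\sum_{m\ge1}p_mE_Qe^{-S_{m-1}}$ does not depend on $Q$. Put $a(y)=e^{-y}-Ee^{-\xi_1}$ and
$$Q=\Big(1+\prod_{i\le k}a(y_i)\Big)F^{\otimes\infty}\in\mathcal P_{\infty,k-1}.$$
Compared with $F^{\otimes\infty}$, this law increases that sum by
$$(\operatorname{Var}e^{-\xi_1})^k\sum_{m>k}p_m(Ee^{-\xi_1})^{m-1-k}.$$
Hence $P(N>k)=0$. ∎

**Proof of Theorem 2.2.** The strict inequalities are Lemma 3.7 with $p_n=1$.

For $c\in[c^-,c^+]$ and an integer $j\ge1$, let $O(c,j)$ be the set of $P\in\mathcal P_{n,k}$ for which some $x>j$ satisfies
$$P(S_n>x)>n\overline F(x)+(c-1/j)h(x),\qquad P(S_n\ge x)<n\overline F(x)+(c+1/j)h(x).$$
This set is open by the portmanteau theorem.

By (1.1), $F^{n*}(x-\delta,x]\sim n\delta h(x)$ for every $\delta>0$, so $F^{n*}\{x\}=o(h(x))$. The laws in Lemma 3.5 have uniformly bounded densities, and hence $P_x(S_n=x)=o(h(x))$. Lemmas 3.4 and 3.5 now show that $O(c,j)$ is dense.

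Intersect these sets over all $j$ and over a countable dense set of values $c$. Baire's theorem gives a dense $G_\delta$ set. It has the required property because the set of limit points of (2.5) is closed. ∎

**Proof of Proposition 2.1.** Integrate (3.2), with $m=n$, over all levels $z>x$. By (3.3), $(C_{n,k})$ and (2.1), the last two terms contribute at most $\{\varepsilon(A)+o(1)\}\overline F(x)$ in absolute value, uniformly in $P$. Here $\varepsilon(A)\to0$ as $A\to\infty$.

With $Y_i=S_n-X_i$, Fubini's theorem gives
$$E[\min(A,Y_i);X_i>x]\le\int_x^\infty P(z-A<X_i\le z<S_n)\,dz\le E[Y_i;X_i>x-A].$$
Pairwise independence gives
$$E[Y_i\mid X_i]=(n-1)\mu,\qquad E[(Y_i-A)^+\mid X_i]\le(n-1)E\Big(\xi_1-\frac A{n-1}\Big)^+.$$
Divide by $\overline F(x)$, and let $x\to\infty$ and then $A\to\infty$. The last assertion follows from $\int_x^\infty h\sim\overline F(x)$. ∎

**Proof of Proposition 2.3.** (1) The first part of (2.7) gives (2.1). By the second part, there is $C$ such that, for large $x$,
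$$F(x-y,x]\le C(y+1)h(x),\qquad0\le y\le x^{\gamma'}-1.$$
Let $P$ be pairwise independent and $2\le m\le x^{\gamma'-\gamma}$. On $\{S_m>x,M_m\le x-A\}$, the largest term $X_i$ and the second largest term $X_j$ satisfy
$$x-(m-1)X_j<X_i\le x-A.$$
Separating the cases $X_j>x^\gamma$ and $X_j\le x^\gamma$, we obtain
$$P(S_m>x,M_m\le x-A)\le m^2\overline F^2(x^\gamma)+Cm^2h(x)E[m\xi_1+1;\ m\xi_1>A].\tag{3.7}$$
The same argument gives this bound for $D_{m,k}(x,A)$. Hence $(C_{n,k})$ holds, and Lemma 3.2 applies.

(2) Here (2.1) holds, and $h(x)\sim f(x)=\beta x^{\beta-1}e^{-x^\beta}$. If $k\le n^\beta$, then
$$D(x)\ge F(x/n,x]^k\sim e^{-kn^{-\beta}x^\beta}\ge\overline F(x).$$
Proposition 2.2 and Theorem 2.1 give the assertion.

Now let $k>n^\beta$, and order the variables as $\xi_{(1)}\ge\dots\ge\xi_{(k)}$. Choose $0<\eta\le1/(2n)$ with $2n\eta^{1-\beta}\le1/2$. For $0\le y\le\eta x$,
$$F(x-ny,x]\le nyf(x-ny)\le2nyf(x)e^{2nyx^{\beta-1}}\le2nyf(x)e^{y^\beta/2}.$$
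So the event $\xi_{(2)}\le\eta x$ contributes to $D_{n,k}(x,A)$ at most
$$2nk^2f(x)\int_{A/n}^\infty ye^{y^\beta/2}F(dy).$$
The integral tends to zero as $A\to\infty$.

On the rest of the event defining $D_{n,k}(x,A)$, we have $\xi_{(2)}>\eta x$ and $x<Z_{n,k}\le nx$. Consider the $n$-vector
$$z=(\xi_{(1)},\dots,\xi_{(k)},\xi_{(k)},\dots,\xi_{(k)})/Z_{n,k}.$$
It is a convex combination $\sum_j\theta_je_j$, where $e_j$ has its first $j$ entries equal to $1/j$ and the others zero.

The concave function $\Phi(z)=\sum_{i\le k}z_i^\beta$ satisfies $\Phi(e_j)=\min(j,k)j^{-\beta}$. This equals $1$ for $j=1$. For $j\ge2$ it is at least
$$1+\delta:=\min(2^{1-\beta},kn^{-\beta})>1.$$
Hence $\Phi(z)\ge1+\delta(1-\theta_1)\ge1+\delta z_2$, and therefore
$$\sum_{i\le k}\xi_i^\beta\ge(1+\delta\eta/n)x^\beta.$$
The $\xi_i^\beta$ are independent standard exponential variables, so this event has probability $o(h(x))$. Thus $(C_{n,k})$ holds. ∎

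**Proof of Theorem 2.3.** The comparison of the constants is Lemma 3.7. Under (a), the expansions follow from Lemmas 3.2, 3.3 and 3.5.

Assume (b). By Proposition 2.3(1), these lemmas apply to the truncated weights $p_m1_{\{m\le n\}}$ for every $n\ge k$. Denote the resulting constants by $c_n^\pm$. Since $Q(S_{m-1}>t)\le m\overline F(t/m)$,
$$|c^\pm-c_n^\pm|\le\mu E[N^3;N>n].$$

It remains to bound the terms with $m>n$ uniformly in $P$. By (3.2) and (3.7) with $A=0$, there is $C'$ such that, for large $x$,
$$|P(S_m>x)-m\overline F(x)|\le C'm^3h(x),\qquad m\le x^{\gamma'-\gamma}.$$
The larger values of $m$ contribute at most $E[N;N>x^{\gamma'-\gamma}]$. This is $O(\exp(-ax^{\gamma'-\gamma}))$ for some $a>0$.

Put $\Lambda=-\log\overline F$. By (2.7), for large $x$,
$$\Lambda(x)\le-\log h(x)\le2\Lambda(x^\gamma).$$
Iterating shows that $\Lambda(x)$, and hence $-\log h(x)$, is bounded by a power of $\log x$. The contribution of $m>x^{\gamma'-\gamma}$ is therefore $o(h(x))$.

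Altogether, the truncation error is at most $\{C'E[N^3;N>n]+o(1)\}h(x)$. Let $n\to\infty$. ∎

**Proof of Proposition 2.4.** (1) This is an integrated form of the known asymptotic equivalence of worst-case quantiles and tail means [12]. We give a direct argument. For $0<q<1$, put
$$e^+(q)=\frac1q\int_0^q\phi(v)\,dv,\qquad e^-(q)=\frac1{1-q}\int_q^1\phi(v)\,dv.$$
The conditional mean of $X_i$ is at most $e^+(q)$ on an event of probability at least $q$. It is at least $e^-(q)$ on an event of probability at least $1-q$. Since $e^\pm$ are continuous,
$$U_{m,1}(t)\ge q\ \Rightarrow\ t\le me^+(q),\qquad L_{m,1}(t)\le q\ \Rightarrow\ t\ge me^-(q).$$

For the opposite bounds, let $V$ be uniform on $(0,1)$, and let braces denote fractional parts. With probability $q$, set $X_i=\phi(q\{V+i/m\})$ for all $i$. Otherwise set $X_i=\phi(q+(1-q)\{V+i/m\})$ for all $i$. This defines a law in $\mathcal P_{m,1}$.

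In the first case,
$$S_m\ge\sum_{i=1}^m\phi(qi/m)=m\{e^+(q)+o(1)\},\qquad m\to\infty.$$
In the second, $S_m\le me^-(q)+\phi(q)$.

Now write $u_{m,1}$ and $l_{m,1}$ as the integrals over $q$ of the lengths of $\{t\ge0:U_{m,1}(t)\ge q\}$ and $\{t\ge0:L_{m,1}(t)>q\}$. The above bounds and Fatou's lemma give
$$u_{m,1}/m\to\int_0^1e^+(q)\,dq,\qquad l_{m,1}/m\to\int_0^1e^-(q)\,dq.$$
By Fubini's theorem, these are the stated limits.

(2) Under pairwise independence, $S_m$ has variance $m\sigma^2$. For $t>0$, Cantelli's inequality bounds both $U_{m,j}(m\mu+t)$ and $1-L_{m,j}(m\mu-t)$ by $m\sigma^2/(m\sigma^2+t^2)$. Integrate over $t$. ∎
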